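\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Limits on Fitting Long Episodes of Activity\\ using Linear Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Event streams that alternate between bursts and silences are often fitted by Hawkes processes. Zhang et al.\ (2018) introduced a clustered point process whose episodes consist of segments of two event types, and found that Hawkes processes with spline kernels fit it poorly. We determine how far such fits can be improved when episodes are long. Suppose that the mean segment sizes grow at a common rate and that the hazard of starting an episode is at most half the reciprocal of the mean episode length. Then every bivariate Hawkes process with a linear or positive-part link and a deterministic nonnegative background loses, to leading order, at least $\sqrt{\pi\mu/2}$ in expected log-likelihood per segment of mean size $\mu$. A kernel shaped like the Gaussian quantile function attains this bound, and exponential kernels come within a factor $\sqrt{\pi/3}\approx1.023$ of it. We also prove a non-asymptotic bound for subcritical Hawkes processes with nonnegative kernels and periodic backgrounds. Between the median gap time and the reciprocal of the peak mean rate, the survival function of the gap times stays above an inverse square, with a constant depending only on the number of types and the mean offspring numbers. An example shows that the exponent two is optimal.
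\end{abstract}

\noindent{Keywords: clustered point processes; gap times; Hawkes processes; Kullback--Leibler divergence; model misspecification.}

\section{Introduction}

Records of human activity, such as posting times on social media, typically show bursts of events separated by long silences. The Hawkes process (Hawkes, 1971) is a standard model for such data. Zhang et al.\ (2018) proposed an alternative in which events arrive in non-overlapping \textit{episodes}, each made of alternating \textit{segments} of original posts and reposts. To motivate it, they fitted bivariate Hawkes processes with spline kernels to real data and to data simulated from their model. In both cases the fitted process missed the distribution of the gap times between consecutive events. Following Wu et al.\ (2019), they attributed this to the background intensity, which keeps a Hawkes intensity away from zero during the silences. Their experiments leave open whether a better kernel would repair the fit, and how large the advantage of the episode model can be guaranteed to be.

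Earlier work bearing on this question is of two kinds. The first concerns linear prediction of a switching signal. The optimal linear filter in mean square has the form of a Hawkes intensity (see Sinzger-D'Angelo and Koeppl, 2022; Jung and Lee, 2026), and regime switching can push a fitted Hawkes process towards criticality (Filimonov and Sornette, 2015). The result closest to our likelihood bound comes from data compression. Mattern (2015) bounds the logarithmic loss of exponential smoothing on a binary sequence of length $n$, relative to a piecewise stationary model, by about $2\pi\sqrt{n/6}$ nats per piece. Nonlinear methods pay only $O(\log n)$ per piece (Willems, 1996). The square-root trade-off and the constant $\pi/\sqrt6$ for exponential weights thus appear in Mattern's work, as an upper bound for one family of kernels. The second kind concerns distributions generated by particular kernels. Saichev and Sornette (2007) study gap times under power-law kernels, and Kanazawa and Sornette (2020) derive an intermediate power law for the intensity near criticality. Masuda et al.\ (2013) find numerically that the exponential kernel restricts the possible gap statistics, and suspect that other kernels do so too. We know of no earlier bound of either type below that holds over all kernels.

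In this article, we prove two such bounds. The first gives the leading term, with its exact constant, of the log-likelihood lost by the best Hawkes approximation with a linear or positive-part link. It applies when the segments are long and the silences are on average at least twice as long as the episodes. The leading term does not depend on how long the silences are, and moving from exponential to arbitrary kernels removes at most $2.3\%$ of it. The second is an inverse-square lower bound on the gap time tail of subcritical Hawkes processes with nonnegative kernels. Its exponent is optimal. It shows that such a process cannot reproduce both the event rates and the gap time distribution of long, well separated episodes.

Section 2 describes the two models. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

\section{Model formulation}

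We first recall the model of Zhang et al.\ (2018). Events have times $t_l$ and types $x_l\in\{0,1\}$. An episode has $1+\text{Pois}(\gamma)$ segments of alternating types, and its first segment has type $i$ with probability $\alpha_i$. A segment of type $i$ has $1+\text{Pois}(\mu_i)$ events. The first event of an episode is its \textit{parent} and the others are \textit{offspring}. The gap preceding an offspring of type $i$ is exponential with rate $\rho_i$. All these variables are independent. From time $0$, and from the last event of each episode, the process is inactive until the next parent arrives with deterministic hazard $\lambda(t)$.

Let $P$ be the law of the observed times and types, and $K_T$ the number of parents in $[0,T]$. For one episode, let $n$ be its number of events, $V$ the time from its first to its last event, and $\kappa_i$ its expected number of segments of type $i$. Write $\mu=\mu_0+\mu_1$. We use the following conditions.
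\begin{description}
\item{(C1)} The parameters $\alpha_0,\alpha_1,\rho_0,\rho_1>0$ and $\gamma\ge0$ are fixed, and $\mu\to\infty$ with $\mu_1/\mu_0$ bounded away from $0$ and $\infty$.
\item{(C2)} The hazard satisfies $0<\lambda(t)\le\bar\lambda:=1/(2EV)$ and $\int_0^\infty\lambda(t)\dd t=\infty$.
\end{description}
The hazard may depend on $\mu$, may follow any daily cycle, and may be arbitrarily small.

The competing class $\mathcal Q$ consists of the bivariate Hawkes processes $Q$ with intensities
\begin{equation}\label{hawkes}
\lambda_i^Q(t)=\max\Big\{0,\ \nu_i(t)+\sum_{l:\,t_l<t}\omega_{ix_l}(t-t_l)\Big\},\qquad i=0,1,
\end{equation}
where the backgrounds $\nu_i\ge0$ and the real-valued kernels $\omega_{ij}$ are deterministic and locally integrable. This is the link function used in the fits of Zhang et al.\ (2018). We impose no smoothness, support or stability condition. With $P_T$ and $Q_T$ the laws on $[0,T]$, the expected log-likelihood lost per episode is
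$$
\Delta_T(Q)=\mathrm{KL}(P_T\,\|\,Q_T)\big/EK_T .
$$

\section{Theoretical properties}

\subsection{Likelihood}

Our first result is a lower bound over all of $\mathcal Q$. In Theorems 1 and 2, $o(1)$ refers to $\mu\to\infty$ and is uniform over the hazards allowed by (C2).

\begin{theorem}\label{lower}
Assume (C1) and (C2). Then
$$
\liminf_{T\to\infty}\ \inf_{Q\in\mathcal Q}\Delta_T(Q)\ \ge\ \Big\{\sqrt{\frac\pi2}-o(1)\Big\}\big(\kappa_0\sqrt{\mu_0}+\kappa_1\sqrt{\mu_1}\big).
$$
\end{theorem}

Section A.2 contains the proof. It uses convex duality: we construct one random test function that certifies the bound for every background and every kernel at once.

Next, we show that the constant is exact. Let $h$ be a nonincreasing probability density on $(0,\infty)$ with a finite mean and $\int h^4<\infty$. Let $H$ be its distribution function, and define
$$
J(h)=\int_0^\infty\Big\{\frac12h(x)^2-\log H(x)\Big\}\dd x .
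$$
Let $Q^h\in\mathcal Q$ have $\nu_i(t)=\alpha_i\lambda(t)$ and
\begin{equation}\label{kernel}
\omega_{ij}(u)=\Big(1-\frac2\mu\Big)\rho_i\max\Big\{\frac{I(i=j)}{\sqrt{\mu_i}}\,h\Big(\frac{\rho_iu}{\sqrt{\mu_i}}\Big),\ \frac{e^{-\rho_iu}}{\mu}\Big\}.
\end{equation}
This process is subcritical, because $\sum_i\int\omega_{ij}\le(1-2/\mu)(1+2/\mu)<1$.

\begin{theorem}\label{upper}
Assume (C1) and (C2). For each fixed $h$ as above,
$$
\limsup_{T\to\infty}\Delta_T(Q^h)\ \le\ \{J(h)+o(1)\}\big(\kappa_0\sqrt{\mu_0}+\kappa_1\sqrt{\mu_1}\big).
$$
With $\Phi$ the standard normal distribution function, the density
$$
h_*(x)=\Phi^{-1}\big(1-x/\sqrt{2\pi}\big),\qquad 0<x\le\sqrt{\pi/2},
$$
has $J(h_*)=\sqrt{\pi/2}$, and so attains the bound in Theorem~\ref{lower}. The exponential density with rate $\pi\sqrt{2/3}$ has $J(h)=\pi/\sqrt6$.
\end{theorem}

Section A.3 contains the proof. The two terms of $J$ show where the loss comes from. To hold its intensity steady within a segment, a Hawkes process must average over many past events, and $\int h^2/2$ is the cost of the remaining noise. Averaging makes it slow to switch on and off, and $-\int\log H$ is the cost of this delay. The background during a silence costs only $O(1)$ per episode, however long the silence is.

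If $h$ is exponential and $\mu$ is large, all four kernels in \eqref{kernel} are exponential. The ratio of the two constants in Theorem~\ref{upper} is $\sqrt{3/\pi}>0.977$. Hence, to leading order, splines or any other kernel class can remove at most $2.3\%$ of the loss of the best exponential kernels.

\subsection{Gap times}

Zhang et al.\ (2018) assess fit through the gap time distribution, which we consider next. In this subsection, a \textit{subcritical linear Hawkes process} has $d$ types, bounded deterministic backgrounds $\nu_i\ge0$ on $\mathbb R$, and kernels $\omega_{ij}\ge0$ such that the matrix $(\int\omega_{ij})$ has spectral radius less than one. Let $b\ge1$ be an upper bound on $\max_j\sum_i\int\omega_{ij}$, and let $N$ count the events of all types.

When the backgrounds have a common period, a uniform random shift makes $N$ stationary. We then write $\bar F(t)$ for the Palm probability that a gap exceeds $t$, $\Lambda>0$ for the average event rate, and $\bar\Lambda$ for the supremum of the mean intensity over a period. For constant backgrounds, $\bar\Lambda=\Lambda$.

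\begin{theorem}\label{gap}
Let $c_0=1/2$ if $d=1$, and $c_0=e^{-(2d+1)b}$ otherwise. For every subcritical linear Hawkes process and every bounded Borel set $B$,
\begin{equation}\label{one}
\Pr\{N(B)=1\}\,EN(B)\ \ge\ c_0\Pr\{N(B)=0\}\,\big[\log\Pr\{N(B)=0\}\big]^2 .
\end{equation}
If the backgrounds have a common period, then for all $t>0$,
\begin{equation}\label{square}
\bar F(t/2)\ \ge\ c_0\,e^{-\bar\Lambda t}\Big\{\frac1t\int_0^t\bar F(v)\dd v\Big\}^2 .
\end{equation}
\end{theorem}

Section A.4 contains the proof. If $t_*$ is the median gap, \eqref{square} gives
$$
\bar F(t)\ge \frac{c_0}{16e^2}\Big(\frac{t_*}{t}\Big)^2\qquad\text{for }t_*\le t\le1/\bar\Lambda .
$$
Offspring gaps in the episode model have exponential tails, which leads to the following corollary. Let $\bar F_P$ be any long-run limit of the empirical survival function of the gaps under $P$.

\begin{corollary}\label{cor}
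Assume (C1) and fix $b\ge2$. There is an $\epsilon>0$, depending only on $b,\rho_0,\rho_1$, for which the following holds when $\mu$ is large. If a subcritical linear Hawkes process has two types with periodic backgrounds of a common period, each type makes up at least a fraction $1/b$ of its events, and $\bar\Lambda\le\epsilon$, then $\sup_t|\bar F(t)-\bar F_P(t)|\ge\epsilon$.
\end{corollary}

The mean intensity under $P$ is at most $En\cdot\sup_t\lambda(t)$. When $\mu\sup_t\lambda(t)$ is small, the corollary therefore covers every such Hawkes process that matches the two mean daily activity profiles. Some condition on the rate is needed. If $\rho_0=\rho_1$, a Poisson process of that rate matches $\bar F_P$ within $O(1/\mu)$, although it has no silences.

Our last result shows that \eqref{square} cannot be strengthened by lowering the exponent.

\begin{theorem}\label{sharp}
There is a sequence of stationary univariate subcritical linear Hawkes processes with $\Lambda\to0$ and $\bar F(t)\to(1+t)^{-2}$ for every $t>0$. Consequently, if the exponent $2$ in \eqref{square} is replaced by a smaller one, the inequality fails for every constant $c_0>0$.
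\end{theorem}

Section A.5 gives the construction.

\section{Discussion}

Theorems~\ref{lower} and \ref{upper} show that, under (C1) and (C2), the advantage of the episode model over the class \eqref{hawkes} is governed to leading order by the numbers and sizes of the segments. The rates $\rho_i$ and the hazard $\lambda$ do not enter. Corollary~\ref{cor} shows that, for long and well separated episodes, a lack of fit in the gap time distribution persists under all nonnegative subcritical kernels once the event rates are matched.

These statements are asymptotic in $\mu$. Most episodes estimated by Zhang et al.\ (2018) contain only a few posts, and we do not claim that the limiting constants are accurate for their data. Theorem~\ref{gap} is non-asymptotic, but we have not found the best $c_0$, or the best $\epsilon$ in Corollary~\ref{cor}. Our bounds do not cover other link functions or random backgrounds.

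\section*{References}
{\small
\begin{description}
\setlength{\itemsep}{0pt}
\item Chen, J., Hawkes, A. G. and Scalas, E. (2021). A fractional Hawkes process. In \textit{Nonlocal and Fractional Operators}. Springer.
\item Daley, D. J. and Vere-Jones, D. (2003, 2008). \textit{An Introduction to the Theory of Point Processes}, Vols.\ I and II, 2nd ed. Springer.
\item Filimonov, V. and Sornette, D. (2015). Apparent criticality and calibration issues in the Hawkes self-excited point process model: application to high-frequency financial data. arXiv:1308.6756.
\item Geiger, J. (1999). Elementary new proofs of classical limit theorems for Galton--Watson processes. \textit{J. Appl. Probab.} 36, 301--309.
\item Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. \textit{Biometrika} 58, 83--90.
\item Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. \textit{J. Appl. Probab.} 11, 493--503.
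\item Jung, J. and Lee, K. (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.
\item Kanazawa, K. and Sornette, D. (2020). Non-universal power law distribution of intensities of the self-excited Hawkes process: a field-theoretical approach. arXiv:2001.01195.
\item Last, G. and Penrose, M. (2017). \textit{Lectures on the Poisson Process}. Cambridge University Press.
\item Masuda, N., Takaguchi, T., Sato, N. and Yano, K. (2013). Self-exciting point process modeling of conversation event sequences. arXiv:1205.5109.
\item Mattern, C. (2015). On probability estimation by exponential smoothing. arXiv:1501.01202.
\item Saichev, A. and Sornette, D. (2007). Theory of earthquake recurrence times. arXiv:physics/0606001.
\item Sinzger-D'Angelo, M. and Koeppl, H. (2022). ACID: a low dimensional characterization of Markov-modulated and self-exciting counting processes. arXiv:2205.07011.
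\item Willems, F. M. J. (1996). Coding for a binary independent piecewise-identically-distributed source. \textit{IEEE Trans. Inform. Theory} 42, 2210--2217.
\item Wu, J., Ward, O., Curley, J. and Zheng, T. (2019). Markov-modulated Hawkes processes for sporadic and bursty event occurrences. arXiv:1903.03223.
\item Zhang, J., Cai, B., Zhu, X., Wang, H., Xu, G. and Guan, Y. (2018). Learning human activity patterns using clustered point processes with active and inactive states. arXiv:1807.10853.
\item Zhu, Q. (2016). On the critical branching random walk I: branching capacity and visiting probability. Preprint.
\end{description}}

\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section*{A. Proofs of main results}

\subsection*{A.1. Preliminary results}

\noindent\textbf{Negative kernels.}
Suppose that $\omega_{ij}$ is negative on a subset of $(0,T)$ of positive measure. Then $\omega_{ij}<-\eta$ on a set $G\subset(\eta,T-\eta)$ of positive measure, for some $\eta>0$. Choose an integer $k$ such that the set of $t\in(T-\eta,T)$ with $\nu_i(t)<k\eta$ has positive measure. Consider the configurations consisting of one event of type $i$ at such a $t$ and $k$ events of type $j$ in $t-G$. They have positive probability under $P_T$, since $\lambda>0$, and probability zero under $Q_T$. Thus $\Delta_T(Q)=\infty$, and from now on we may assume $\omega_{ij}\ge0$.

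\medskip\noindent\textbf{Revealing the episodes.}
Call the list of segment sizes of an episode its \textit{pattern}. Enlarge the history by revealing each pattern when the parent arrives. The intensity of type $i$ is then $\lambda_i^*(t)$, which equals $\alpha_i\lambda(t)$ during inactivity, $\rho_i$ when the next event is an offspring of type $i$, and $0$ otherwise. Put $\varphi(x,y)=x\log(x/y)-x+y\ge0$ and
$$
R_T(Q)=\sum_iE\int_0^T\varphi\{\lambda_i^*(t),\lambda_i^Q(t)\}\dd t .
$$
In Sections A.1--A.3, expectations are under the episode model.

\begin{lemma}\label{oracle}
Under (C1) and (C2), uniformly in $Q$ and $T$,
$$
R_T(Q)-O(\log\mu)EK_T\ \le\ \mathrm{KL}(P_T\|Q_T)\ \le\ R_T(Q).
$$
\end{lemma}

\noindent\textit{Proof.}
Let $\ell^Q=\sum_l\log\lambda^Q_{x_l}(t_l)-\sum_i\int_0^T\lambda_i^Q$ be the log-likelihood. Define $\ell^*$ in the same way from $\lambda^*$, and $\ell^P$ from the intensity of $P$ given the observed history. Compensating the sum over events gives $R_T(Q)=E(\ell^*-\ell^Q)$ and $E(\ell^*-\ell^P)=R_T(P)\ge0$. Hence $\mathrm{KL}(P_T\|Q_T)=R_T(Q)-R_T(P)$.

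The joint density of the data and the $K_T$ patterns is $e^{\ell^*}\prod_{k\le K_T}\pi_k$, where $\pi_k$ is the probability of the $k$-th pattern given the type of its parent. Summing over patterns gives $e^{\ell^P}$, so $\ell^*-\ell^P\le-\sum_{k\le K_T}\log\pi_k$. By Wald's identity, $R_T(P)$ is at most $EK_T$ times the entropy of a pattern. This entropy is $O(\log\mu)$. \hfill$\square$

\medskip\noindent\textbf{The optimal shape.}
Write $w=\sqrt{\pi/2}$. By definition, $x=\int_{h_*(x)}^\infty e^{-z^2/2}\dd z$ on $(0,w]$. The substitution $z=h_*(x)$ shows that $h_*$ is a probability density with $\int h_*^4<\infty$, and that its distribution function is $H_*=e^{-h_*^2/2}$. It also gives
\begin{equation}\label{profile}
h_*(x)=\int_x^w\frac{\dd y}{H_*(y)},\qquad \int_0^wh_*^2=w,\qquad -\int_0^w\log H_*=\frac w2 .
\end{equation}

\subsection*{A.2. Proof of Theorem \ref{lower}}

There are four steps. Step 1 reduces the bound to the construction of a test function. Steps 2 and 3 construct it on one segment and on the whole time axis, and Step 4 checks the constraint at every lag.

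\medskip\noindent\textbf{Step 1.}
For $c>0$, the inequality $\varphi(x,cy)\ge0$ reads $\varphi(x,y)\ge x\log c+(1-c)y$, the usual variational bound for relative entropy. Suppose that $c_0(t),c_1(t)$ are bounded positive random functions, not necessarily adapted, such that
\begin{align}
Ec_i(t)&\le1 &&\text{for all }i\text{ and }t\le T,\label{d1}\\
E\sum_{l:\,x_l=j,\ t_l+u\le T}\{1-c_i(t_l+u)\}&\ge0 &&\text{for all }i,j\text{ and }u>0.\label{d2}
\end{align}
Integrating \eqref{d1} against $\nu_i$ and \eqref{d2} against $\omega_{ij}$ gives $E\int_0^T(1-c_i)\lambda_i^Q\ge0$. Therefore, for every $Q$ with nonnegative kernels,
\begin{equation}\label{dual}
R_T(Q)\ge\sum_iE\int_0^T\lambda_i^*(t)\log c_i(t)\dd t .
\end{equation}

\medskip\noindent\textbf{Step 2.}
Fix $A>1$ and $\epsilon\in(0,1)$. Implied constants may depend on them. Let
$$
g=\min(1/H_*,A),\qquad k(x)=\int_{\min(x,w)}^wg(y)\dd y,\qquad \delta=w-\epsilon .
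$$
Then $g\ge1$, $g=1$ beyond $w$, and $k$ is bounded. By \eqref{profile}, $k\le h_*$. Moreover,
\begin{equation}\label{identity}
\delta-k(x)+\int_x^\infty(g-1)=\min(x,w)-\epsilon .
\end{equation}

Consider a segment of type $i$, with time measured from its first event in units of $1/\rho_i$. Put $r=\sqrt{\mu_i}$. Its events are $0=u_0<u_1<\dots<u_Z=D$, where $(u_l)_{l\ge1}$ is a unit Poisson process and $Z\sim\text{Pois}(r^2)$ is independent of it. Let $m=r^2-r^{4/3}$. Chernoff's bound gives, for some $c>0$ and all large $r$,
\begin{equation}\label{conc}
\Pr(|D-r^2|>r^{4/3})\le e^{-cr^{2/3}} .
\end{equation}
Define $C(s)=1$ for $s>m$, and for $0<s\le m$ define
$$
C(s)=g(s/r)\exp\Big\{\frac\delta r+\int_0^{s/r}k\Big\}\prod_{l\ge1:\,u_l<s}\Big\{1-\frac1r\,k\Big(\frac{s-u_l}r\Big)\Big\}.
$$
For large $r$, this function is positive and bounded by a constant.

\begin{lemma}\label{segment}
As $r\to\infty$, uniformly in $s,u>0$,
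\begin{description}
\item{(a)} $E[\{C(s)-1\}I(s\le D)]\le O(1)I(s\le wr)+O(1/r)I(s\le m)$;
\item{(b)} $E\sum_{l\ge0}\{C(u_l+u)-1\}I(u_l+u\le D)\le\min(u,wr)-\epsilon r+o(r)$;
\item{(c)} $E\int_0^D\log C(s)\dd s\ge r\big(\int\log g+\delta-w/2\big)-o(r)$.
\end{description}
\end{lemma}

\noindent\textit{Proof.}
Both $C-1$ and $\log C$ vanish beyond $m$. By \eqref{conc} and the Cauchy--Schwarz inequality, replacing $D$ by $m$ changes each left side by less than any power of $1/r$. We make this replacement.

The product in $C(s)$ has mean $\exp(-\int_0^{s/r}k)$. Thus $EC(s)=g(s/r)e^{\delta/r}$ for $s\le m$, which gives (a).

In (b), the sum is zero if $u>m$, and the claim then holds because $w>\epsilon$. Let $u\le m$ and $x=u/r$. The term $l=0$ is $O(1)$. For the others, we use the Mecke formula for a unit Poisson process $\Pi$, namely $E\sum_{v\in\Pi}f(v,\Pi)=\int Ef(v,\Pi\cup\{v\})\dd v$ (Last and Penrose, 2017, Theorem 4.1). Adding a point at $v$ multiplies $C(v+u)$ by $1-k(x)/r$. So these terms have total mean
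$$
\Big\{1-\frac{k(x)}r\Big\}e^{\delta/r}\int_u^mg(s/r)\dd s-(m-u)
=\frac{m-u}r\{\delta-k(x)\}+r\int_x^\infty(g-1)+O(1).
$$
If $x\le w$, then $(m-u)/r=r+o(r)$ and \eqref{identity} gives (b). If $x>w$, the right side is at most $\delta r+O(1)$, which again gives (b).

Finally, for $s\le m$,
\begin{align*}
E\log C(s)&=\log g(s/r)+\frac\delta r+\int_0^{s/r}\{k+r\log(1-k/r)\}\\
&\ge\log g(s/r)+\frac\delta r-\frac1{2r}\int k^2-O(r^{-2}).
\end{align*}
Since $\int k^2\le\int h_*^2=w$, integration over $(0,m]$ gives (c). \hfill$\square$

\medskip\noindent\textbf{Step 3.}
For a segment $S$ of type $i$ with first event $\sigma_S$ and last event $\tau_S$, call $(\sigma_S,\tau_S]$ its \textit{span}. On the span, let $C_S(t)=C\{\rho_i(t-\sigma_S)\}$, where $C$ is built from the events of $S$. Choose $L$, depending on $\mu_0,\mu_1$ but not on $T$ or $\lambda$, so large that for one episode
\begin{equation}\label{trunc}
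E\Big[\Big\{n+V+\sum_S\int_{\sigma_S}^{\tau_S}|\log C_S|\Big\}I(V>L)\Big]\le1 .
\end{equation}
Call an episode \textit{regular} if its parent arrives by time $T-2L$ and $V\le L$. Define
$$
c_i(t)=\begin{cases}
C_S(t)&\text{on the span of a type $i$ segment $S$ of a regular episode},\\
1&\text{on the span of any other type $i$ segment},\\
1/\mu&\text{elsewhere}.
\end{cases}
$$

We first bound the effect of future episodes. Take an episode with parent at $\sigma$, and let $\mathcal S_i$ be the union of its type $i$ spans. By Lemma~\ref{segment}(a) and \eqref{trunc},
$$
E\{c_i(\sigma+v)I(\sigma+v\in\mathcal S_i)\}\le\psi(v)
$$
for a function $\psi$ that does not depend on $\sigma$ and satisfies $\sup\psi=O(1)$ and $\int\psi\le EV+O(\sqrt\mu)$. Parents arrive with intensity at most $\bar\lambda=1/(2EV)$, and $EV$ has order $\mu$. Hence, if $\tau$ is $0$ or the end of an episode, $t>\tau$, and $\mu$ is large,
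\begin{equation}\label{future}
E\{c_i(t)\mid\text{history up to }\tau\}\le\frac1\mu+\bar\lambda\int_0^{t-\tau}\psi\le\min\Big\{\frac23,\ O\Big(\frac{1+t-\tau}\mu\Big)\Big\}.
\end{equation}
Taking $\tau=0$ proves \eqref{d1}.

\medskip\noindent\textbf{Step 4.}
Fix $i,j,u$. We show that each episode contributes a nonnegative mean to \eqref{d2}, given its parent time $\sigma$ and the earlier history. Call a type $j$ event $t_l$ of the episode \textit{inside} if $t_l+u\in\mathcal S_i$, and \textit{outside} otherwise. For an outside event, either $t_l+u$ lies within the episode and $c_i(t_l+u)=1/\mu$, or \eqref{future} applies. So, given the whole episode, $1-c_i(t_l+u)$ has mean at least $\theta$, where $\theta=1/3$ in general and $\theta=1-o(1)$ if $u\le\mu^{2/3}$.

If $\sigma>T-2L$ or $u>L$, an episode with an inside event is not regular. All inside terms then vanish, and the claim follows. Otherwise, on $\{V\le L\}$ the episode is regular and all its events satisfy $t_l+u\le T$. By \eqref{trunc}, its mean contribution is then at least
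\begin{equation}\label{balance}
\theta\,En_{\rm out}-X_{\rm same}-X_{\rm later}-O(1).
\end{equation}
Here $n_{\rm out}$ is the number of outside events. The term $X_{\rm same}$ is the expected sum of $C_S(t_l+u)-1$ over inside events for which $t_l+u$ lies in the span of the segment $S$ containing $t_l$. The term $X_{\rm later}$ is the corresponding expected sum when $S$ is a later segment.

If $i\ne j$, then $X_{\rm same}=0$. If $i=j$, Lemma~\ref{segment}(b) gives
$$
X_{\rm same}\le\kappa_i(y-\epsilon\sqrt{\mu_i})+o(\sqrt\mu),\qquad y=\min(\rho_iu,\,w\sqrt{\mu_i}).
$$
For $X_{\rm later}$, condition on the episode up to $\sigma_S$ and apply Lemma~\ref{segment}(a). Each earlier event contributes at most $O(\mu^{-1/2})$, plus $O(1)$ if it lies in $(\sigma_S-u,\ \sigma_S-u+w\sqrt{\mu_i}/\rho_i]$. Given the pattern and types, the gaps read backwards from $\sigma_S$ are independent exponentials with rates at most $\max(\rho_0,\rho_1)$. This interval therefore holds $O(\sqrt\mu)$ earlier events on average, and $X_{\rm later}\le O(\sqrt\mu)$. We now distinguish two cases.

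Suppose that $i\ne j$ or $u>\mu^{2/3}$. With probability $\alpha_je^{-\gamma}$, the episode is a single segment of type $j$. All its events within $\mu^{2/3}$ of its end are then outside. So $En_{\rm out}$ is at least a constant times $\mu^{2/3}$, and \eqref{balance} is positive for large $\mu$.

Suppose that $i=j$ and $u\le\mu^{2/3}$. Two segments of type $i$ are separated by one of the other type. By \eqref{conc}, all segments are longer than $u$, outside an event whose probability is less than any power of $1/\mu$. Thus $X_{\rm later}=o(1)$, and up to $o(1)$ in mean, $n_{\rm out}$ counts the type $i$ events within $u$ of the end of their own segment. In one segment, this count is distributed as $1+\min(Z,Z')$, with $Z'\sim\text{Pois}(\rho_iu)$ independent of $Z$. Its mean is at least $y$ for large $\mu$. Since $y=O(\sqrt\mu)$, \eqref{balance} is at least
$$
\{1-o(1)\}\kappa_iy-\kappa_i(y-\epsilon\sqrt{\mu_i})-o(\sqrt\mu)=\kappa_i\epsilon\sqrt{\mu_i}-o(\sqrt\mu)>0 .
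$$
This proves \eqref{d2} for all large $\mu$, uniformly in $u$, $T$ and $\lambda$.

It remains to evaluate \eqref{dual}. The type $i$ events outside the type $i$ spans are the first events of segments. The region where $c_i=1/\mu$ therefore contributes at least $-(1+\gamma)(\log\mu)EK_T$ in total. On average, at least $EK_T-2L\bar\lambda$ parents arrive by time $T-2L$, and $EK_T\to\infty$ by (C2). Lemma~\ref{oracle}, Lemma~\ref{segment}(c) and \eqref{trunc} now give
$$
\liminf_{T\to\infty}\inf_Q\Delta_T(Q)\ge\Big\{\int\log g+\frac w2-\epsilon-o(1)\Big\}\sum_i\kappa_i\sqrt{\mu_i}.
$$
As $A\to\infty$, $\int\log g$ increases to $w/2$ by \eqref{profile}. Since $A$ and $\epsilon$ were arbitrary, the theorem follows. \hfill$\square$

\subsection*{A.3. Proof of Theorem \ref{upper}}

By \eqref{profile}, $J(h_*)=w$. For $h(x)=\beta e^{-\beta x}$, we have $J(h)=\beta/4+\pi^2/(6\beta)$, which equals $\pi/\sqrt6$ at $\beta=\pi\sqrt{2/3}$. By Lemma~\ref{oracle}, it remains to bound $R_T(Q)$ for $Q=Q^h$.

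\medskip\noindent\textbf{Step 1.}
Since $\varphi\ge0$, we may extend the integral in $R_T$ to the stopping time $T'$, the later of $T$ and the end of the last episode begun by $T$. Thus
$$
R_T(Q)\le E\sum_{t_l\le T'}\log\frac{\lambda^*_{x_l}(t_l)}{\lambda^Q_{x_l}(t_l)}+\sum_iE\int_0^{T'}(\lambda_i^Q-\lambda_i^*).
$$
Each event adds less than one to $\sum_i\int\lambda_i^Q$, and $\sum_iE\int\lambda_i^*$ is the mean number of events. So the second term is at most $E\int_0^{T'}\lambda\le(1+\bar\lambda EV)EK_T\le2EK_T$.

In the first term, parents contribute at most zero. The factor $1-2/\mu$ in \eqref{kernel} costs $O(1)$ per episode. An offspring that opens a segment costs $O(\log\mu)$ on average, by the exponential term in \eqref{kernel}. For the remaining events, we use the notation $r,u_l,Z,D,m$ of Section A.2. Let $G(s)$ be the time since the last $u_l<s$, and put
$$
Y(s)=\frac1r\sum_{l\ge1:\,u_l<s}h\Big(\frac{s-u_l}r\Big),\qquad W(s)=-\log\max\{Y(s),\ e^{-G(s)}/\mu\}.
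$$
The remaining cost of a segment is at most $E\sum_{l=1}^ZW(u_l)=E\int_0^DW(s)\dd s$. By Wald's identity, it suffices to bound this by $rJ(h)+o(r)$.

\medskip\noindent\textbf{Step 2.}
The Poisson sum $Y(s)$ has mean $H(s/r)$, variance at most $r^{-1}\int h^2$, and fourth central moment $O(r^{-2})$. Also $-Y\le W\le\log\mu+G$, so $\|W(s)\|_4=O(\log r)$ uniformly in $s$.

Let $s\ge r^{0.99}$. By concavity, $H(s/r)\ge H(1)r^{-0.01}$. Hence $\xi=Y(s)/H(s/r)-1$ has mean zero and $E\xi^4=O(r^{-1.96})$. On $\{\xi\ge-1/2\}$, for large $r$,
$$
W(s)=-\log H(s/r)-\xi+\xi^2/2+O(|\xi|^3).
$$
The complement has probability $O(r^{-1.96})$. H\"older's inequality then gives
\begin{equation}\label{W}
EW(s)\le-\log H(s/r)+\frac{\int h^2}{2rH(s/r)^2}+O(r^{-1.4}).
\end{equation}
We have $\int_{r^{-0.01}}^rH(x)^{-2}\dd x=r+o(r)$. Integrating \eqref{W} over $[r^{0.99},m]$, and using the bound $O(\log r)$ for smaller $s$, we obtain $E\int_0^mW\le rJ(h)+o(r)$.

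For $s\ge m$, the finite mean of $h$ gives $1-H(s/r)=O(1/r)$, and so $E|W(s)|=O(r^{-1/2})$. The interval $[m,m+2r^{4/3}]$ thus contributes $O(r^{5/6})$. Finally, let $\mathcal E$ be the event in \eqref{conc}. Its effect is at most
$$
\Pr(\mathcal E)^{1/4}\int_0^\infty\|W(s)\|_4\Pr\{s\le\max(D,m)\}^{1/2}\dd s=o(1).
$$
Therefore $E\int_0^DW\le rJ(h)+o(r)$. \hfill$\square$

\subsection*{A.4. Proof of Theorem \ref{gap} and Corollary \ref{cor}}

We use the cluster representation of Hawkes and Oakes (1974). Regard an event as a point $x$ of $\mathbb R\times\{1,\dots,d\}$, and identify $B$ with $B\times\{1,\dots,d\}$. Immigrants form a Poisson process whose intensity measure $\nu$ is given by the backgrounds. Each event $x$ independently has a Poisson process of children, whose intensity measure $\Omega(x,\dd y)$ is given by the kernels and has mass at most $b$. The \textit{family} of $x$ consists of $x$ and all its descendants.

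Let $M_+$ be the mean number of immigrants whose family meets $B$, and $M_1$ the mean number whose family has exactly one point in $B$. Let $M=EN(B)<\infty$. Then $\Pr\{N(B)=0\}=e^{-M_+}$ and $\Pr\{N(B)=1\}=M_1e^{-M_+}$. So \eqref{one} is equivalent to
\begin{equation}\label{MM}
MM_1\ge c_0M_+^2 ,
\end{equation}
and we may assume $M_+>0$.

\medskip\noindent\textbf{Step 1.}
We follow one line of descent to its first visit to $B$, a device used for branching processes by Geiger (1999) and Zhu (2016). Let $p(x)$ be the probability that the family of $x$ meets $B$, and let $a=\Omega p\le b$. The number of children of $x$ whose families meet $B$ is Poisson with mean $a(x)$. So $p=1-e^{-a}$ off $B$, while $p=1$ on $B$.

Start a Markov chain $X_k$ from the law $\nu(\dd x)p(x)/M_+$. From $x\notin B$, let it move according to $\Omega(x,\dd y)p(y)/a(x)$. Stop it at its first visit $\zeta$ to $B$. Write $a_k=a(X_k)$ and $p_k=p(X_k)$. On paths that first enter $B$ at step $l$, its law is
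\begin{equation}\label{path}
M_+^{-1}\,\nu(\dd x_0)\prod_{k<l}\frac{p_k}{a_k}\,\Omega(x_k,\dd x_{k+1}).
\end{equation}
Since $p\le a$ off $B$, we have $\Pr(\zeta>l)\le M_+^{-1}\sum_{k\ge l}\nu\Omega^k(B)\to0$. Thus $\zeta$ is finite.

Consider an event in $B$ with no ancestor in $B$. Its family has at least $1+a$ points in $B$ on average. It is the only point of its immigrant's family in $B$ exactly when no other child along its line of descent, and no child of its own, has a family meeting $B$. Given the line, this has probability $\prod_{k\le l}e^{-a_k}$. Hence \eqref{path} gives
$$
M\ge M_+E\Big\{(1+a_\zeta)\prod_{k<\zeta}\frac{a_k}{p_k}\Big\},\qquad
M_1\ge M_+E\Big\{e^{-a_\zeta}\prod_{k<\zeta}\frac{a_ke^{-a_k}}{p_k}\Big\}.
$$
The function $(1+a)e^{-a}$ is decreasing. The Cauchy--Schwarz and Jensen inequalities yield
\begin{equation}\label{CS}
MM_1\ge M_+^2(1+b)e^{-b}\exp\Big\{-E\sum_{k<\zeta}\chi(a_k)\Big\},
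\end{equation}
where, with $p=1-e^{-a}$,
$$
\chi(a)=a+2\log\frac pa=2\log\frac{\sinh(a/2)}{a/2}.
$$
Comparing power series gives $a=-\log(1-p)\ge pe^{p/2}$ and $\sinh z\le ze^{z^2/6}$. Therefore $\chi(a)\le\min(a-p,\ a^2/12)$.

\medskip\noindent\textbf{Step 2.}
We bound $E\sum_{k<\zeta}(a_k-p_k)$ by showing that $p$ drifts upwards along the chain.

If $d=1$, we may take $b=1$, and $\Omega$ has mass less than one. Given $X_k\notin B$, the mean of $p_{k+1}$ is $\Omega(p^2)/a\ge(\Omega p)^2/a=a$, evaluated at $X_k$. As $0\le p\le1$, telescoping gives $E\sum_{k<\zeta}(a_k-p_k)\le1$. For $a\le1$ we have $a-p\ge a^2/3$, so $\chi(a)\le(a-p)/4$. Now \eqref{CS} proves \eqref{MM}, because $2e^{-5/4}>1/2$.

For general $d$, fix a type $i$. Record the values of $p$ at the successive visits to type $i$ before time $\zeta$, and record the value $2b$ once there are no more such visits. From such a visit $x$, the next one has sub-probability law $K(x,\dd y)p(y)/a(x)$. Here $K$ sums products of $\Omega$ over paths through the other types, with additional factors $p/a\le1$. The mass of $K$ is thus at most the mean number of type $i$ descendants of $x$ with no intermediate ancestor of type $i$. This mean is less than one, since the mean family size is finite.

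Let $z=Kp(x)/a(x)\in[0,1]$ be the probability of another visit. The next recorded value has mean
$$
K(p^2)/a+2b(1-z)\ \ge\ az^2+2b(1-z)\ \ge\ a ,
$$
because $a(1-z^2)\le2b(1-z)$. The recorded values lie in $[0,2b]$. By telescoping, the visits to type $i$ contribute at most $2b$ to $E\sum_{k<\zeta}(a_k-p_k)$. Summing over the types and using \eqref{CS} proves \eqref{MM}.

\medskip\noindent\textbf{Step 3.}
Take $B=(s,s+t]$, and let $\langle\cdot\rangle$ denote the average over $s$ in one period. By \eqref{MM} and the Cauchy--Schwarz inequality, $\langle M\rangle\langle M_1\rangle\ge c_0\langle M_+\rangle^2$. Clearly $\langle M\rangle=\Lambda t$.

Let $D_-$ and $D_+$ be the gaps before and after a typical event. Both have survival function $\bar F$. Apply the Campbell formula for stationary point processes (Daley and Vere-Jones, 2008, Chapter 13) to the last event in $B$ and to the only event in $B$. This gives
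\begin{align}
\langle\Pr\{N(B)\ge1\}\rangle&=\Lambda\int_0^t\bar F(v)\dd v,\label{PK}\\
\langle\Pr\{N(B)=1\}\rangle&=\Lambda\int_0^t\Pr(D_-\ge v,\ D_+>t-v)\dd v\le\Lambda t\,\bar F(t/2).\nonumber
\end{align}
Since $1-e^{-M_+}\le M_+\le M\le\bar\Lambda t$, we get $\langle M_+\rangle\ge\Lambda\int_0^t\bar F$ and $\langle M_1\rangle\le e^{\bar\Lambda t}\Lambda t\,\bar F(t/2)$. This proves \eqref{square}. \hfill$\square$

\medskip\noindent\textit{Proof of Corollary \ref{cor}.}
Let $\Lambda_j\ge\Lambda/b$ be the average rate of type $j$. The children of type $j$ events occur at rate $\Lambda_j\sum_i\int\omega_{ij}\le\Lambda$. So $\sum_i\int\omega_{ij}\le b$, and \eqref{square} holds with $c_0=e^{-5b}$.

Let $\rho_-=\min(\rho_0,\rho_1)$ and $\rho_+=\max(\rho_0,\rho_1)$. Parents form a fraction $1/En$ of the events under $P$. By the law of large numbers,
$$
e^{-\rho_+t}-1/En\le\bar F_P(t)\le e^{-\rho_-t}+1/En .
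$$
If $1/En\le\epsilon$ and $\sup|\bar F-\bar F_P|<\epsilon$, then \eqref{square} implies, for all $t>0$,
$$
e^{-\rho_-t/2}+2\epsilon\ \ge\ e^{-5b-\epsilon t}\Big(\frac{1-e^{-\rho_+t}}{\rho_+t}-2\epsilon\Big)_+^2 .
$$
Fix $t$ so large that this inequality fails at $\epsilon=0$. By continuity, it also fails for some $\epsilon>0$ depending only on $b,\rho_0,\rho_1$. \hfill$\square$

\subsection*{A.5. Proof of Theorem \ref{sharp}}

Let $A\to\infty$ and $\beta=e^{-2\pi A^2}$. Let $\omega$ be the kernel with Laplace transform $1/(1+A\sqrt{z+\beta})$. It is $e^{-\beta x}$ times the density of a $1/2$-stable subordinator at an independent exponential time. It is thus a tempered form of the Mittag-Leffler kernel used by Chen et al.\ (2021). We have $\omega\ge0$ and $\int\omega<1$. Taking Laplace transforms shows that
$$
U(x):=\sum_{k\ge1}\omega^{*k}(x)=\frac{e^{-\beta x}}{A\sqrt{\pi x}} .
$$
Choose the constant background $\nu$ so that $\Lambda=\nu/(1-\int\omega)=1/A$.

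\medskip\noindent\textbf{Step 1.}
Fix $t>0$. Implied constants may depend on $t$. For $x>0$, let $p(x)$ be the probability that the family of an event at $0$ meets $(x-t,x]$, and let $a=\omega*p$. Then $p=1$ on $(0,t)$ and $p=1-e^{-a}$ on $(t,\infty)$. Put $\eta=p-a$ and $\Psi(x)=\int_0^x\eta$.

Since $a=\omega*(a+\eta)$, we have $a=U*\eta$. Also $\Psi(\infty)=(1-\int\omega)\int p\ge0$. An interval of length $t$ is empty with probability $\exp(-\nu\int p)$, so \eqref{PK} becomes
\begin{equation}\label{void}
\Lambda\int_0^t\bar F(v)\dd v=1-e^{-\Lambda\Psi(\infty)} .
\end{equation}

On $(0,t)$, we have $1-O(1/A)\le\eta\le1$, because $\omega\le U$. On $(t,\infty)$, we have $-a^2/2\le\eta\le0$. Hence $0\le\Psi\le t$, and for $x>t$,
\begin{equation}\label{apriori}
0\le a(x)\le\int_0^tU(x-y)\dd y=O\{U(x)\},\qquad |\eta(x)|=O\Big(\frac{e^{-2\beta x}}{A^2x}\Big).
\end{equation}
It follows that $\Psi(A)=t+o(1)$ and $\Psi(\infty)=\Psi(1/\beta)+o(1)$.

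\medskip\noindent\textbf{Step 2.}
For $A\le x\le1/\beta$,
$$
\frac{a(x)}{U(x)}-\Psi(x)=\int_0^x\Big\{\frac{e^{\beta y}}{\sqrt{1-y/x}}-1\Big\}\eta(y)\dd y .
$$
The range $y<t$ contributes $O(1/A)$. By \eqref{apriori} and $\beta y\le y/x$, the range $y>t$ contributes, in absolute value, at most
$$
O(A^{-2})\int_0^1\Big\{\frac{e^z}{\sqrt{1-z}}-1\Big\}\frac{\dd z}z=O(A^{-2}).
$$
Since $\eta=-a^2/2+O(a^3)$, we obtain, uniformly on $[A,1/\beta]$,
$$
\Psi'(x)=-\tfrac12U(x)^2\{\Psi(x)^2+o(1)\}.
$$
Use $v=\frac12\int_A^xU^2$ as the new variable. The equation becomes $\dd\Psi/\dd v=-\Psi^2+o(1)$, with initial value $t+o(1)$. At $x=1/\beta$,
$$
v=\frac{\log(1/\beta)-\log A+O(1)}{2\pi A^2}\to1 .
$$
Gr\"onwall's inequality gives $\Psi(\infty)\to t/(1+t)$.

By \eqref{void}, $\int_0^t\bar F\to t/(1+t)$ for every $t>0$. These integrals are concave in $t$ and the limit is differentiable, so $\bar F(t)\to(1+t)^{-2}$. If \eqref{square} held with an exponent $q<2$, passing to the limit would give $(1+t/2)^{-2}\ge c_0(1+t)^{-q}$ for all $t$. This is false for large $t$. \hfill$\square$

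\end{document}
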